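# A short proof that tuned positive feedback detects weak signals in noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single variable with positive feedback and a decaying memory can recover the sign of a weak signal $h$ from noise of size $\sigma$. Johansson, Ramsch, Middendorf and Sumpter showed that, with critical tanh feedback and a decay rate $\lambda$ equal to a small multiple of $h^{4/3}/\sigma^2$, this takes a time of order $(\sigma/h)^2$. Here we give a short, elementary proof of their result, based on one recursion for the mean square distance to the fixed point. For $0<h\le1$, $\lambda\le1$ and a starting value in $[-1,1]$, the proof gives explicit constants that depend only on the required accuracy and confidence. The resulting estimate is two-sided, and the noise need only have conditional mean zero and variance at most $\sigma^2$.

## 1. Introduction

Pheromone trails, competing groups of neurons and biochemical switches all store evidence in a quantity that reinforces itself and slowly fades. If it fades too quickly it follows the noise, and if it fades too slowly it misses changes in the environment. Johansson et al. (2012) studied this balance in a one-variable model. Their main mathematical result, Lemma 1 of their paper, says that a suitably tuned variable is *Fisher efficient*: it finds the sign of the signal within a constant multiple of the time that any statistical test would need.

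Their argument, the only one for this statement that we know of, has two stages. Near the fixed point, they use a Taylor approximation and a comparison with a reflected linear Gaussian process. For the approach from further away, they introduce a noiseless orbit, approximate it by a differential equation, and control the deviation from it with a second reflected process. The Markov property joins the stages. The first stage does not suffice alone, because exponential contraction at the rate found near the fixed point would cost an extra factor $\log(1/h)$ in time.

Related equations have been studied through their moments. Recursions for the mean square error go back to the beginnings of stochastic approximation (Robbins and Monro, 1951; Chung, 1954). The drift $\tanh y-y$ appears in the critical mean-field Ising model without an external field, where Levin et al. (2010, Section 4) use Jensen's inequality to obtain a closed recursion for a stopped first moment. Stochastic gradient descent has been analysed under Kurdyka–Łojasiewicz conditions (Fontaine et al., 2021; Fatkhullin et al., 2022), and Lemma 1 of the latter paper gives a recursion of the same form as ours for the expected objective value. At a quartic minimum, stationary fluctuations scale as the fourth root of the step size. This was seen numerically by Chen et al. (2022) and proved by Zhang et al. (2026).

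Here we apply this moment method to the tracking problem. Our contribution is to observe that an elementary inequality for differences of $\tanh$ closes the second-moment recursion on the whole real line, wherever the fixed point lies. One calculation then covers both the approach to the fixed point and the fluctuations around it, with no comparison processes or differential equation. We solve the recursion by the standard device of taking reciprocals (see Polyak, 1987, Chapter 2). We first state the result, and then apply it to an agent that samples one option at a time. The proofs are in the Appendix and rely on none of the results cited above.

## 2. Tracking a weak signal

On each time step an agent observes $h+N_t$, where $h$ is a hidden signal and $N_t$ is noise (Table 1 lists the symbols). It updates a tracking variable by

$$
y_{t+1}=(1-\lambda)y_t+\lambda(\tanh y_t+h+N_t),\qquad 0<\lambda\le1, \tag{1}
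$$

and takes the sign of $y_t$ as its estimate of the sign of $h$. This is the model of Johansson et al. (2012) at their critical feedback strength $\beta=1$. They take the $N_t$ to be independent $N(0,\sigma^2)$ variables. We need only

$$
E[N_t\mid y_t]=0,\qquad E N_t^2\le\sigma^2. \tag{2}
$$

Since $y-\tanh y$ is an increasing bijection of the real line, the noiseless update has a unique fixed point

$$
y_*=\tanh y_*+h, \tag{3}
$$

and $y_*$ has the same sign as $h$.

**Table 1.** Symbols used for the tracking system.

| Symbol | Description |
|---|---|
| $h$ | Hidden signal |
| $N_t$, $\sigma$ | Noise, and a bound on its standard deviation |
| $L(h)=(\sigma/h)^2$ | Statistical time scale for detecting the signal |
| $\lambda$ | Fraction of the memory lost per step |
| $y_t$, $y_*$ | Tracking variable and its fixed point |
| $c$ | Tuning constant |

**Theorem 1.** *Assume (1) and (2), with $h>0$ and $y_0\in[-1,1]$. Let $0<c\le1$, and suppose that*

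$$
\lambda=c\,\sigma^{-2}h^{4/3}\le1
\qquad\text{and}\qquad
t\ge\frac{1}{c\,\lambda h^{2/3}}=\frac{L(h)}{c^2}. \tag{4}
$$

*Then, for every $\delta>0$,*

$$
\Pr\bigl[\,|y_t-y_*|\ge\delta y_*\bigr]<\frac{3(2+h)^2\sqrt c}{\delta^2}. \tag{5}
$$

*In particular, for every $\epsilon>0$, if $h\le1$ and $c\le(\epsilon\delta^2/27)^2$, then*

$$
\Pr[\,y_t>(1-\delta)y_*]>1-\epsilon .
$$

The last assertion is Lemma 1 of Johansson et al. (2012), with an explicit $c(\delta,\epsilon)$. We read the factor $\sigma^2$ in their formula for $\lambda$ as $\sigma^{-2}$. This is forced by their identity $1/(c\lambda h^{2/3})=L(h)/c^2$, and it makes no difference under their normalisation $\sigma=1$. The conditions $h\le1$ and $\lambda\le1$ spell out their setting, in which $h$ is small and $\lambda$ is a decay rate. By (5), any other fixed bound on $h$ would do. We show in the Discussion that the statement is false without some bound on each of $h$ and $\lambda$.

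The theorem follows by Chebyshev's inequality from an estimate that requires no tuning.

**Lemma 2.** *Assume (1) and (2), with any real $h$ and a possibly random $y_0$. Let $M$ be a number with $M\ge E(y_0-y_*)^2$ and $M\ge4+\lambda\sigma^2$. Then, for all $t\ge1$,*

$$
E(y_t-y_*)^2\le\frac{4M}{\lambda t}+2\sigma\sqrt{M\lambda}. \tag{6}
$$

Both statements are proved in the Appendix. The two terms in (6) explain the tuning. For a weak signal $y_*^2$ is of order $h^{2/3}$. Making the second term small on this scale calls for $\lambda\ll h^{4/3}/\sigma^2$, and making the first term small calls for $t\gg1/(\lambda h^{2/3})$.

## 3. Sampling vs observing

Johansson et al. (2012) also consider an agent that sees only the reward of the action it takes, and support the same tuning by approximation and simulation. Because (2) allows the noise to depend on the state, Theorem 1 covers this case when the baseline reward is zero.

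Let the actions $i=\pm1$ carry pheromone levels $z_{i,t}$. The agent chooses $A_{t+1}=i$ with probability proportional to $\exp(2z_{i,t})$. It receives the reward $r_{t+1}=\frac12A_{t+1}h+\xi_t$, where $\xi_t\sim N(0,\sigma^2/2)$ is independent of the action and of the past. Only the chosen action is reinforced:

$$
z_{i,t+1}=(1-\lambda)z_{i,t}+\lambda(1+r_{t+1})\,\mathbf 1\{A_{t+1}=i\}.
$$

The difference $y_t=z_{1,t}-z_{-1,t}$ then satisfies (1) exactly, with signal $h/2$ and noise

$$
N_t=A_{t+1}-\tanh y_t+A_{t+1}\xi_t .
$$

Since $E[A_{t+1}\mid y_t]=\tanh y_t$, condition (2) holds with $1+\sigma^2/2$ in place of $\sigma^2$.

Now let $h,c\in(0,1]$, $y_0\in[-1,1]$ and $\lambda=c(h/2)^{4/3}/(1+\sigma^2/2)$. Theorem 1 with $\delta=1$ gives

$$
\Pr[\,z_{1,t}>z_{-1,t}]>1-27\sqrt c
\qquad\text{for}\qquad
t\ge\frac{4+2\sigma^2}{c^2h^2}.
$$

For $\sigma\ge1$ this threshold is at most $6L(h)/c^2$, so the stronger pheromone identifies the better option in Fisher efficient time.

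## 4. Discussion

The proof is short because it keeps the nonlinearity of the restoring force. Apart from the contribution of the noise, the mean square error falls on each step by an amount proportional to its own square. Large errors therefore disappear quickly enough that no logarithm arises, and the initial approach needs no separate treatment. We have not optimised the dependence of $c$ on $\delta$ and $\epsilon$.

Neither the bound on $h$ nor the bound on $\lambda$ can simply be dropped from the last assertion of Theorem 1. To see this, fix $c$ and $\delta<1$, take independent Gaussian noise, and let $\lambda=c\sigma^{-2}h^{4/3}$.

First let $h\to\infty$ with $\sigma\ge h$, and take $t=\lceil L(h)/c^2\rceil$. Iterating (1) gives
$$
(Ey_t^2)^{1/2}\le1+\lambda th+\sigma\sqrt\lambda=O(h^{2/3}),
$$
whereas $y_*>h$. Hence $\Pr[y_t>(1-\delta)y_*]\to0$.

Next fix $h\le1/5$ and $y_0=1$, and let $\sigma\to0$, so that $\lambda\to\infty$. Then $t=1$ eventually exceeds $L(h)/c^2$, but $y_1=1-\lambda(1-\tanh1-h-N_0)$ tends to $-\infty$ in probability.

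## Appendix

**Proof of Lemma 2.** Put

$$
e_t=y_t-y_*,\qquad d_t=\tanh y_t-\tanh y_*,\qquad v_t=Ee_t^2,\qquad w_t=Ed_t^2\le4 .
$$

By (1) and (3), $e_{t+1}=(1-\lambda)e_t+\lambda d_t+\lambda N_t$. Square this and take expectations. The cross term with $N_t$ vanishes by (2), so convexity of the square gives

$$
v_{t+1}\le(1-\lambda)v_t+\lambda w_t+\lambda^2\sigma^2. \tag{7}
$$

Since $v_0\le M$ and $w_t+\lambda\sigma^2\le M$, induction gives $v_t\le M$ for all $t$.

Next we bound the gap $v_t-w_t$ from below. With $p=\tanh y_t$ and $q=\tanh y_*$,

$$
|e_t|=\left|\int_q^p\frac{ds}{1-s^2}\right|
\ge\left|\int_q^p(1+s^2)\,ds\right|
=|d_t|\left(1+\frac{(p+q)^2}{4}+\frac{d_t^2}{12}\right).
$$

Squaring gives $e_t^2\ge d_t^2+d_t^4/6$, so $w_t^2\le Ed_t^4\le6(v_t-w_t)$. As $6+v_t+w_t\le10+M\le4M$, it follows that

$$
v_t^2=w_t^2+(v_t+w_t)(v_t-w_t)\le4M(v_t-w_t). \tag{8}
$$

Let $b=2\sigma\sqrt{M\lambda}$, and note that $b\le2M$. Together, (7) and (8) give $v_{t+1}\le v_t-\frac{\lambda}{4M}(v_t^2-b^2)$. In terms of $u_t=v_t-b$, this reads

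$$
u_{t+1}\le u_t\left(1-\frac{\lambda(v_t+b)}{4M}\right).
$$

The factor in brackets is positive, because $v_t+b\le3M$. So if $u_{t+1}>0$, then $u_t>0$ as well, and the inequalities $1/(1-x)\ge1+x$ (for $x<1$) and $v_t+b\ge u_t$ give

$$
\frac1{u_{t+1}}\ge\frac1{u_t}+\frac{\lambda}{4M}.
$$

Thus either $u_t\le0$, or $u_0,\dots,u_t$ are all positive and $1/u_t\ge\lambda t/(4M)$. In both cases $u_t\le4M/(\lambda t)$, which is (6). $\square$

**Proof of Theorem 1.** By (3) we have $0<y_*<1+h$ and

$$
h=\int_0^{y_*}\tanh^2s\,ds\le\frac{y_*^3}{3},
$$

so $y_*^2\ge(3h)^{2/3}>2h^{2/3}$. Lemma 2 applies with $M=(2+h)^2$, because $|y_0-y_*|\le2+h$ and $\lambda\sigma^2=ch^{4/3}\le h+h^2$. Substituting (4) into (6), and using $c\le1$ and $M\ge4$, we get

$$
E(y_t-y_*)^2\le\bigl(4Mc+2\sqrt{Mc}\,\bigr)h^{2/3}\le5M\sqrt c\;h^{2/3}<3M\sqrt c\;y_*^2 .
$$

Chebyshev's inequality now gives (5). For $h\le1$ the right side of (5) is at most $27\sqrt c/\delta^2$, which proves the last assertion. $\square$

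## References

Chen, Z., Mou, S., Maguluri, S.T., 2022. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. Proc. ACM Meas. Anal. Comput. Syst. 6 (1).

Chung, K.L., 1954. On a stochastic approximation method. Ann. Math. Stat. 25, 463–483.

Fatkhullin, I., Etesami, J., He, N., Kiyavash, N., 2022. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. arXiv:2210.01748.

Fontaine, X., De Bortoli, V., Durmus, A., 2021. Convergence rates and approximation results for SGD and its continuous-time counterpart. In: Conference on Learning Theory. arXiv:2004.04193.

Johansson, A., Ramsch, K., Middendorf, M., Sumpter, D.J.T., 2012. Tuning positive feedback for signal detection in noisy dynamic environments. J. Theor. Biol. 309, 88–95.

Levin, D.A., Luczak, M.J., Peres, Y., 2010. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. Probab. Theory Relat. Fields 146, 223–265. arXiv:0712.0790.

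Polyak, B.T., 1987. Introduction to Optimization. Optimization Software, New York.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Stat. 22, 400–407.

Zhang, J., Mao, C., Mukherjee, D., 2026. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
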